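# Interior points without regular controls: the rank problem for smooth control systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – The first order inverse mapping theorem produces interior points of a reachable set from regular controls. We study the converse for systems which are $C^\infty$ in the state. In every dimension $n\ge4$ we construct a single input system which is locally controllable along a trajectory, although its end point map has rank at most three at every control. The example is optimal in two respects. First, if the end point map of a smooth system is open with a polynomial rate at some control, then regular controls accumulate there, whereas our example achieves any prescribed rate smaller than all powers. Second, for single input affine systems with a nonvanishing input field, rank at most two everywhere forces the reachable set to have Hausdorff dimension at most two. In this class the converse holds exactly when $n\le3$.

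*Key words:* Controllability, end point map, high order open mapping principle, rank theorem, reachability, Sard theorem, singular control.

## 1. INTRODUCTION

Consider a control system in $\mathbf R^n$ which is $C^\infty$ with respect to the state:
$$x'=f(x,u(t)),\qquad u(t)\in U,\qquad x(0)=x_0. \tag{1}$$
Let $G(u)=x_u(T)$ be its end point map and $R(T)$ the image of $G$. We measure the distance between two controls by the Lebesgue measure of the set where they differ [2], and write $B_h(u)$ for the closed balls. The closed unit ball of $\mathbf R^n$ is denoted by $B$.

A control is *regular* if zero is interior to the reachable set of the system linearized along it. Its *rank* is the dimension of that set. This paper deals with three questions.

1. If $R(T)$ has an interior point, is some control regular?
2. If $G$ is open of order $k$ at $\bar u$, that is $G(\bar u)+\rho h^kB\subset G(B_h(\bar u))$ for small $h$, are there regular controls near $\bar u$?
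3. If every control has rank at most $d$, is the dimension of $R(T)$ at most $d$?

Frankowska [5], Theorem 10.1, proved that $G$ is open of order one at a regular control. The same paper gives high order inverse mapping theorems, meant for points where the first order condition fails. Our questions ask whether that condition can fail at all controls simultaneously when $R(T)$ has interior points.

For a smooth map of finitely many variables, Sard's theorem answers all three questions positively. For analytic control systems, Question 1 has a positive answer by the work of Sussmann and Jurdjevic [12]. For nonanalytic systems, controls of full rank have been obtained from stronger hypotheses, such as controllability from every initial state or small time local controllability (see [6], [7]).

Sard's theorem fails for smooth maps of infinitely many variables ([10], [1]). An end point map is however very special, since it must pass all information about the past of the control through finitely many state variables. Only recently did Lerario, Rizzi and Tiberio [11] and Wang and Zelenko [13] disprove the Sard conjecture for smooth sub-Riemannian structures. Their examples have many critical *values*. Being bracket generating, they also have a dense set of regular controls, so they leave the above questions untouched.

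We prove the following.

1. For every $n\ge4$ there is a smooth system $x'=f_0(x)+uf_1$, $|u|\le1$, with $f_1$ constant, such that $G$ is open at $u=0$ and **every control has rank at most three** (Theorem 3.1). Thus Questions 1 and 3 have negative answers.
2. Question 2 has a positive answer for all smooth systems (Theorem 4.1). A rate of openness forces the existence of regular controls in dimension $n\ge4$ if and only if it is not flat (Corollary 4.2).
3. For single input affine systems with a nonvanishing input field, Question 3 has a positive answer when $d\le2$ (Theorem 6.1). In this class Question 1 has a positive answer if and only if $n\le3$.

We do not settle the case of rank two for general control sets, or when the input field vanishes.

The outline is as follows. Section 2 fixes the notation and Section 3 contains the example. Section 4 treats openness of finite order by means of an auxiliary polynomial. Section 5 gives a length estimate for deformations of continua, which we apply in Section 6 to systems of rank two.

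## 2. THE END POINT MAP AND ITS RANK

Throughout, $U$ is a separable metric space, and $f$ and all its derivatives in $x$ are continuous and bounded on $\mathbf R^n\times U$. We call such a system *smooth*. When the trajectories stay in a compact set, it is enough that the bounds hold near this set, since $f$ may be cut off elsewhere. Let $\mathcal U$ be the set of measurable controls on $[0,T]$.

Let $\varphi_u^{s,t}$ be the flow of (1) from time $s$ to time $t$, and set $S_u(t)=D\varphi_u^{t,T}(x_u(t))$. The reachable set of the linearized system is the compact convex set
$$R^L_u=\Big\{\int_0^TS_u(t)y(t)\,dt\ \Big|\ y(t)\in\overline{co}\,f(x_u(t),U)-f(x_u(t),u(t))\Big\}.$$
By separation, $u$ fails to be regular exactly when it satisfies the maximum principle with a nonzero costate.

The next lemma is Theorem 6.5 of [5] combined with inclusion (48) of that paper.

LEMMA 2.1. – *Let $\varepsilon>0$ and $0<\rho\le T/2$. If $\rho B\subset R^L_v$ for all $v\in B_\varepsilon(u)$, then $G(u)+\frac{\varepsilon\rho}{4T}B\subset G(B_\varepsilon(u))$.*

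We also need the following form of Sard's theorem ([4], 3.4.3).

LEMMA 2.2. – *For a $C^\infty$ map from a second countable manifold to $\mathbf R^n$, the image of the set of points of rank at most $d$ has Hausdorff dimension at most $d$.*

Sections 3 and 6 concern single input systems
$$x'=f_0(x)+uf_1(x),\qquad |u|\le1. \tag{2}$$
Given a trajectory $x(\cdot)$ of (2) with control $u$, set
$$\Pi_u^{s,t}=\operatorname{span}\{D\varphi_u^{\tau,t}(x(\tau))f_1(x(\tau))\mid s\le\tau\le t\}.$$
This is the range of the derivative of $x(t)$ with respect to $u\in L^\infty(s,t)$. It contains $f_1(x(t))$ and the derivatives of $x(t)$ with respect to switching times. Its dimension is lower semicontinuous in $s$, $t$, the initial state and the control, the latter with the weak-$*$ topology. Moreover
$$\Pi_u^{0,T}=\operatorname{span}R_u^L,\qquad \Pi_u^{r,t}=D\varphi_u^{s,t}\,\Pi_u^{r,s}+\Pi_u^{s,t}\quad(r<s<t). \tag{3}$$

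Finally, a function $\omega$ is *flat* if $\omega(h)=O(|h|^k)$ at zero for every $k$.

## 3. A LOCALLY CONTROLLABLE SYSTEM OF RANK THREE

THEOREM 3.1. – *Let $n\ge4$ and let $\omega\ge0$ be flat. There exists a smooth system* (2) *in $\mathbf R^n$, with $x_0=0$ and a constant field $f_1\ne0$, such that:*

(i) *for every $T>0$, every control has rank at most three.*

*Furthermore, for $T=5$:*

(ii) *$G(0)+\omega(h)B\subset G(B_h(0))$ for all small $h>0$;*

(iii) *the end points of piecewise constant controls form a set of Hausdorff dimension at most three;*

(iv) *$f_0$ is the limit, uniformly with all derivatives, of drifts for which $R(T)$ lies in a finite union of three dimensional affine subspaces.*

The trajectory will write the digits of the target one after another, as in [10], [9], [1], [11]. As in Kaufman's map [9], a digit can be changed only where its contribution is switched off. The switching is done here by a single monotone state variable, and this bounds the rank.

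*Proof.* – *Step 1: the scales.* Set $m=n-2$. Since $\omega$ is flat, there is a nondecreasing sequence of positive integers $\ell_j\to\infty$ such that $\ell_j^2=o(j)$ and
$$2^{-j\ell_j^2}\ge\sup_{0<h\le2^{4-j}}\omega(h)\quad\text{for all large }j. \tag{4}$$
Define
$$\theta_j=1-2^{-j},\qquad w_j=4^{-j},\qquad c_j=2^{-(\ell_1+\dots+\ell_j)},\qquad\delta_j=2^{-(\ell_1^2+\dots+\ell_j^2)}.$$
Then $2c_{j+1}\le c_j$ and, for every $K$,
$$c_jw_j^{-K}\to0,\qquad\delta_j(c_jw_j)^{-K}\to0. \tag{5}$$

Enumerate the grid $\delta_{j+1}\mathbf Z^m\cap[-\delta_j,\delta_j]^m$ as $a_{j,0}=0,a_{j,1},\dots,a_{j,N_j-1}$, and set $a_{j,k}=0$ for all other integers $k$. For large $j$,
$$N_j\le(3\cdot2^{\ell_{j+1}^2})^m\le2^{j-3}. \tag{6}$$
By successive rounding, each point of $[-\delta_J,\delta_J]^m$ can be written as $\sum_{j\ge J}a_{j,k_j}$ with $0\le k_j<N_j$.

*Step 2: the system.* Choose smooth functions as follows.

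- $a_j:\mathbf R\to\mathbf R^m$ equals $a_{j,k}$ on $[k-\frac38,k+\frac38]$, and $\|a_j\|_{C^K}\le C_K\delta_j$.
- $\chi\ge0$ has period one, vanishes on $\mathbf Z$, and equals $1$ at distance at least $\frac18$ from $\mathbf Z$.
- $\psi$ equals $1$ on $]-\infty,1]$ and $0$ on $[2,\infty[$.
- $\rho\ge0$ is supported in $]0,\frac1{16}[$ and has integral one.

Put $\rho_j(\theta)=w_j^{-1}\rho((\theta-\theta_j)/w_j)$ and $\tilde\rho_j(\theta)=\rho_j(\theta-w_j/16)$. These are supported respectively in the interiors of
$$I_j=[\theta_j,\theta_j+w_j/16],\qquad\tilde I_j=I_j+w_j/16.$$
Define
$$P(\theta,y)=\sum_{j\ge j_0}2c_j\rho_j(\theta)\chi(y/w_j)+\rho(\theta-3)\sin y,$$
$$F(\theta,y,c)=\sum_{j\ge j_0}\tilde\rho_j(\theta)\,a_j(y/w_j)\,\psi(c/c_j)\in\mathbf R^m.$$
The terms have disjoint supports and, by (5), tend to zero in every $C^K$. So $P$ and $F$ are smooth and bounded with all their derivatives. Fix $j_0$ so large that $|F|\le\frac12$ and (6) holds for $j\ge j_0$.

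The state is $(y,c,\theta,\zeta)\in\mathbf R^3\times\mathbf R^{m-1}$ and the system is
$$y'=u,\qquad c'=P(\theta,y),\qquad\theta'=\frac1{1-F_1},\qquad\zeta'=\frac{(F_2,\dots,F_m)}{1-F_1}. \tag{7}$$
Set $z=(\theta-t,\zeta)\in\mathbf R^m$, so that $z'=F\theta'$. We may take $\theta$ as the independent variable. Since $F=0$ wherever $P\ne0$, we get
$$\Big|\frac{dy}{d\theta}\Big|\le\frac32,\qquad\frac{dc}{d\theta}=P,\qquad\frac{dz}{d\theta}=F. \tag{8}$$

*Step 3: the rank.* Fix a trajectory. For $\theta\le1$ the variable $c$ is nonnegative and nondecreasing, and it is constant on each $\tilde I_j$.

Assume that $a_j'(y/w_j)\ne0$ at some $\theta\in\tilde I_j$. At that instant $y/w_j$ is at distance more than $\frac38$ from $\mathbf Z$. By (8), it varies by at most $\frac3{16}$ on $I_j\cup\tilde I_j$. Hence $\chi(y/w_j)=1$ on all of $I_j$, and therefore
$$c\ge2c_j\quad\text{on }\tilde I_j. \tag{9}$$
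Then $\psi(c/c_j)=0$ on $\tilde I_j$. Consequently $F_y=0$ along the whole trajectory.

The derivative $F_c$ can be nonzero on $\tilde I_j$ only if $c_j<c<2c_j$ there. As $c$ is nondecreasing and $2c_{j+1}\le c_j$, this happens for at most one index $j$. For that index (9) fails, so $a_j(y/w_j)$ is constant on $\tilde I_j$. Thus there is a vector $e\in\mathbf R^m$ such that $F_c\in\mathbf Re$ along the whole trajectory.

Let $(\delta y,\delta c,\delta z)$ be the first variation of the trajectory produced by a variation of the control. Note that $\delta\theta=\delta z_1$. Linearizing $z'=F\theta'$ gives
$$(\delta z-F\delta\theta)'=F_y\,(\theta'\delta y-y'\delta\theta)+F_c\,(\theta'\delta c-c'\delta\theta)\in\mathbf Re.$$
So $\delta z-F\delta z_1\in\mathbf Re$ at time $T$. The map $v\mapsto v-Fv_1$ is invertible because $|F|<1$. Hence $\delta z(T)$ belongs to a fixed line, and (i) follows.

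*Step 4: openness.* For $T=5$ we have $G(0)=(0,0,5,0)$. Let $J$ be large and let $(y^*,c^*,z^*)\in[-\delta_J,\delta_J]^n$. Write $z^*=\sum_{j\ge J}a_{j,k_j}$.

We prescribe $y$ as a continuous function of $\theta\in[0,1]$. It is zero up to $\theta_{J-1}+w_{J-1}/8$ and at $\theta=1$. It equals $k_jw_j$ on $I_j\cup\tilde I_j$ for $j\ge J$, and it is affine on the gaps. The gap before $I_j$ has length at least $2^{-j-1}$, and by (6) $y$ changes on it by at most $2^{-j-2}$. Since $\theta'=1$ on the gaps, this defines a control with $|u|\le\frac12$, which vanishes outside a set of measure $2^{1-J}$.

Along this trajectory $c$ remains zero. So when $\theta=1$ we have $y=c=0$ and $z=z^*$. From then on $z$ is constant, and $\theta(5)\ge\frac92$.

Move $y$ at unit speed to $\arcsin c^*$ while $2\le\theta\le3$. The last term of $P$ then brings $c$ to $c^*$. Finally move $y$ to $y^*$ while $\frac72\le\theta\le\frac92$. These two motions take a total time at most $5\delta_J\le5\cdot2^{-J}$. We have shown that
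$$G(0)+[-\delta_J,\delta_J]^n\subset G(B_h(0))\quad\text{whenever }h\ge2^{3-J}.$$
Choosing $J$ with $2^{3-J}\le h<2^{4-J}$ and using (4), we obtain (ii).

*Step 5: the last two statements.* Piecewise constant controls form countably many finite dimensional manifolds, parametrized by the switching times and by the values lying in $]-1,1[$. On each of them $G$ is smooth, and has rank at most three by (i). Lemma 2.2 yields (iii).

For (iv), keep only the terms with $j\le J$ in the two series. The resulting drifts converge to $f_0$ in every $C^K$. By Step 3, $z(5)$ is then a finite sum $\sum_j\lambda_ja_{j,k_j}$ in which all the $\lambda_j$ but at most one belong to $\{0,1\}$. So $z(5)$ lies on one of finitely many lines. □

*Remark.* – Along every trajectory of (7), the costates which annihilate all first order variations form a space of dimension at least $n-3$. In an optimal control problem for (7) with fixed time and end points, every admissible control is therefore an abnormal extremal, even though the feasible targets include a ball.

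## 4. OPENNESS OF FINITE ORDER

We return to a general smooth system (1) and fix $\bar u\in\mathcal U$. Let $\mathcal Y$ be the vector space spanned by the time dependent fields
$$Y_v(t,x)=f(x,v(t))-f(x,\bar u(t)),\qquad v\in\mathcal U.$$
For $Y\in\mathcal Y$, let $\Phi(Y)$ be the value at $T$ of the solution of $x'=f(x,\bar u(t))+Y(t,x)$, $x(0)=x_0$. Then $\Phi(Y_v)=G(v)$, and $\Phi$ is smooth on every finite dimensional subspace of $\mathcal Y$.

The *formal rank* at $\bar u$ is the largest $r$ for which there is an $r$-dimensional subspace $A\subset\mathcal Y$ such that some $r\times r$ minor of $D(\Phi|_A)$ is not flat at zero. It is zero if there is no such $r\ge1$.

THEOREM 4.1. – *For a smooth system the following statements are equivalent:*

(i) *for some $k$ and some sequence $h_i\to0+$, the closure of $G(B_{h_i}(\bar u))$ has volume at least $h_i^k$;*

(ii) *the formal rank at $\bar u$ is $n$;*

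(iii) *for some $k$ and all small $h>0$, there is $u\in B_h(\bar u)$ with $h^kB\subset R^L_u$;*

(iv) *for some $k$ and all small $h>0$, $G(B_h(\bar u))$ contains a ball of radius $h^k$.*

The exponents may differ from one statement to another, and the ball in (iv) need not be centered at $G(\bar u)$. Together with Theorem 3.1 this yields

COROLLARY 4.2. – *Let $n\ge4$ and let $\omega\ge0$ be a function on $]0,1]$. The property*
$$G(\bar u)+\omega(h)B\subset G(B_h(\bar u))\quad\text{for all small }h>0$$
*implies the existence of a regular control for all smooth systems in $\mathbf R^n$ if and only if $\omega$ is not flat.*

In particular, for a smooth system, wherever a high order theorem such as [5], Theorem 7.2, applies to $G$, the first order theorem applies at arbitrarily close controls.

The count of vanishing orders below is of the kind used in the study of Gabrielov's rank condition for analytic maps; compare [8].

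*Proof of Theorem 4.1.* – (i) ⇒ (ii). Assume that the formal rank $r$ is less than $n$, and fix an integer $K\ge1$. We claim that for some $D$ there is a nonzero polynomial $Q$ on $\mathbf R^n$, of degree at most $D$, such that
$$Q(\Phi(sY))=O(|s|^{KD})\quad\text{as }s\to0,\quad\text{for every }Y\in\mathcal Y. \tag{10}$$
If $r=0$, any nonzero affine function vanishing at $G(\bar u)$ will do.

Let $r\ge1$. Choose a subspace $A$, with coordinates $a_1,\dots,a_r$, on which some minor vanishes to a finite order $\mu\ge0$. We may assume that it is the minor of the first $r$ components. Set $W=\mu+2$, choose $D$ with $(WKD)^r<D^n/n!$, and put $N=WKD$.

The requirement that $Q\circ\Phi|_A$ vanish to order $N$ imposes at most $N^r$ linear conditions on $Q$. Polynomials of degree at most $D$ form a space of dimension at least $D^n/n!$. So some $Q\ne0$ meets the requirement, and (10) holds for $Y\in A$.

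Let $Y\notin A$, and put $g(a,s)=Q(\Phi(a+sY))$. On $A\oplus\mathbf RY$ all minors of order $r+1$ are flat. Hence so is $d\Phi_1\wedge\dots\wedge d\Phi_r\wedge dg$. Expanding this determinant, we get an identity between formal Taylor series
$$\Delta\,\frac{\partial g}{\partial s}=\sum_{i=1}^r\Delta_i\,\frac{\partial g}{\partial a_i}, \tag{11}$$
where $\Delta(a,0)$ has order $\mu$.

Give weight $1$ to each $a_i$ and weight $W$ to $s$. Then $\Delta$ has weighted order $\mu$. If $g$ is flat, (10) holds. Otherwise let $\nu$ be its weighted order. If the terms of weight $\nu$ in $g$ involved $s$, the left side of (11) would have weighted order $\mu+\nu-W=\nu-2$. But the right side has weighted order at least $\nu-1$. So these terms belong to $g(a,0)$, and $\nu\ge N$. A monomial $s^j$ can thus occur in $g$ only if $jW\ge N$, which proves (10).

Now let $u\in B_h(\bar u)$. Then $\int_0^T\|Y_u(t,\cdot)\|_{C^j}\,dt\le C_jh$ for every $j$. By Gronwall's inequality and induction on $j$,
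$$\Big|\frac{d^j}{ds^j}\Phi(sY_u)\Big|\le C'_jh^j\qquad(0\le s\le1),$$
with constants independent of $u$. Taylor's formula and (10) give $|Q(G(u))|\le Ch^{KD}$.

After a rotation, $Q$ has a constant leading coefficient as a polynomial in the first variable. By Fubini's theorem, the set $\{|Q|\le\varepsilon\}$ then meets a fixed ball in volume $O(\varepsilon^{1/D})$. So the closure of $G(B_h(\bar u))$ has volume $O(h^K)$. Since $K$ is arbitrary, (i) fails.

(ii) ⇒ (iii). There are controls $v_1,\dots,v_m$ such that some $n\times n$ minor of the derivative of $\Psi(s)=\Phi(\sum s_iY_{v_i})$ has finite order $\mu$ at zero. Choose $a\in\,]0,\infty[^m$, with $\sum a_i=1/T$, at which the initial form of this minor does not vanish. Set $s=ha$.

For small $h$, the simplex $\Lambda=\{\lambda\ge0\mid\sum\lambda_i\le1\}$ contains a ball centered at $s$ with radius proportional to $h$. Thus, for some $\gamma>0$ independent of $h$,
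$$\gamma h^{\mu+1}B\subset D\Psi(s)(\Lambda-s). \tag{12}$$

Divide $[0,T]$ into $N$ equal intervals, and divide each of them in the proportions $s_1,\dots,s_m,1-\sum s_i$. Let $u_N$ equal $v_1,\dots,v_m,\bar u$ on the respective parts. Then $u_N\in B_h(\bar u)$. As $N\to\infty$, the characteristic functions of the parts converge weakly-$*$ to the proportions. So $x_{u_N}$ and $S_{u_N}$ converge uniformly to the corresponding objects for the field $f(\cdot,\bar u)+\sum s_iY_{v_i}$.

For $\lambda\in\Lambda$, the vector
$$\int_0^TS_{u_N}(t)\Big(\sum_i\lambda_iY_{v_i}-Y_{u_N}\Big)(t,x_{u_N}(t))\,dt$$
belongs to $R^L_{u_N}$. It converges to $D\Psi(s)(\lambda-s)$, uniformly in $\lambda$. Since $R^L_{u_N}$ is closed and convex, (12) gives $\frac\gamma2h^{\mu+1}B\subset R^L_{u_N}$ for large $N$.

(iii) ⇒ (iv). The support function of $R_u^L$ is
$$p\mapsto\int_0^T\sup_{v\in U}\langle p,S_u(t)(f(x_u(t),v)-f(x_u(t),u(t)))\rangle\,dt.$$
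By Gronwall's inequality it is Lipschitz in $u$, uniformly for $|p|\le1$. Take $u$ as in (iii), with $k\ge1$. For a small constant $\gamma>0$ we then have $\frac12h^kB\subset R_v^L$ for all $v\in B_{\gamma h^k}(u)$. By Lemma 2.1, $G(B_{2h}(\bar u))$ contains a ball of radius $\gamma h^{2k}/8T$.

The implication (iv) ⇒ (i) is obvious. □

## 5. DEFORMATIONS OF RANK ONE

A connected set of finite length may have many ends. We show that a deformation which sweeps no area can lengthen it only by a controlled amount, because its branch points cannot move. The intuition is that maps of rank one factor through trees [14], although we shall not use that theorem.

Write $|\Gamma|$ for the one dimensional Hausdorff measure of $\Gamma$. We use two classical facts ([3], Chapter 3). A continuum of finite length is arcwise connected. Length is lower semicontinuous under Hausdorff convergence of continua (Gołąb's theorem).

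LEMMA 5.1. – *Let $\Gamma\subset\mathbf R^k$ be a connected union of the images of finitely many smooth curves $\gamma:[0,1]\to\mathbf R^k$. Let $\beta_\lambda$, $0\le\lambda\le1$, be a smooth family of embeddings of a neighborhood of $\Gamma$ into $\mathbf R^k$. Assume that each map $(s,\lambda)\mapsto\beta_\lambda(\gamma(s))$ has rank at most one, and that*
$$|\partial_\lambda\beta_\lambda|\le\eta,\qquad\|D\partial_\lambda\beta_\lambda\|\le\eta\qquad\text{on }\Gamma.$$
*Then*
$$\Big|\bigcup_\lambda\beta_\lambda(\Gamma)\setminus\beta_0(\Gamma)\Big|\le\eta\,(2+|\Gamma|).$$

*Proof.* – Set $V_\lambda=(D\beta_\lambda)^{-1}\partial_\lambda\beta_\lambda$. The rank assumption says that $V_\lambda\wedge\gamma'=0$. Let $\alpha$ be a simple arc in $\Gamma$, parametrized by length. Almost every point of $\alpha$ is of the form $\gamma(s)$ with $\gamma'(s)$ nonzero and parallel to $\alpha'$. Therefore
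$$V_\lambda\wedge\alpha'=0\quad\text{almost everywhere, for all }\lambda. \tag{13}$$

By (13), the Lipschitz map $(s,\lambda)\mapsto\beta_\lambda(\alpha(s))$ has rank at most one almost everywhere. By Stokes' formula, every smooth one form has integral zero over the image of the boundary of any rectangle $0\le\lambda\le\lambda_1$. One side of this image is the simple arc $\beta_{\lambda_1}(\alpha)$. If a point of it were off the other three sides, a suitable form supported near that point would have a nonzero integral. Thus $\beta_{\lambda_1}(\alpha)$ is contained in the union of $\beta_0(\alpha)$ and the paths followed by the two ends of $\alpha$.

Let $\mathcal T\subset\Gamma$ be a finite tree. Each of its points lies on an arc joining two leaves. Hence
$$\Big|\bigcup_\lambda\beta_\lambda(\mathcal T)\setminus\beta_0(\Gamma)\Big|\le\int_0^1\sum_{a\text{ leaf}}|\partial_\lambda\beta_\lambda(a)|\,d\lambda.$$
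If $\mathcal T$ is an arc, the sum is at most $2\eta$.

Otherwise each leaf is joined to a branch point by its terminal edge, and these edges have disjoint interiors. The field $V_\lambda$ vanishes at every branch point. Indeed, near a point where $V_\lambda\ne0$, (13) confines all arcs through this point to one integral curve. So $|\partial_\lambda\beta_\lambda(a)|$ is at most $\eta$ times the length of the terminal edge of $a$, and the sum is at most $\eta|\Gamma|$.

Finally, take an increasing sequence of finite trees $\mathcal T_i$ whose union is dense in $\Gamma$. The continua $\beta_0(\Gamma)\cup\bigcup_\lambda\beta_\lambda(\mathcal T_i)$ have length at most $|\beta_0(\Gamma)|+\eta(2+|\Gamma|)$ and converge to $\bigcup_\lambda\beta_\lambda(\Gamma)$. Gołąb's theorem completes the proof. □

## 6. SYSTEMS OF RANK TWO

THEOREM 6.1. – *Consider a smooth system* (2) *such that $f_1$ does not vanish at any point reachable in time at most $T$. If every control has rank at most $d$, where $d=1$ or $d=2$, then $R(T)$ has Hausdorff dimension at most $d$.*

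COROLLARY 6.2. – *The implication*
$$\operatorname{Int}R(T)\ne\emptyset\ \Rightarrow\ \text{some control is regular}$$
*holds for all smooth systems* (2) *in $\mathbf R^n$ with nonvanishing $f_1$ if and only if $n\le3$. For $n\le3$ it is enough that $R(T)$ have positive measure.*

*Proof.* – If $u$ has rank $n$, then $(1-\eta)u$ is regular for small $\eta>0$. So in the absence of regular controls the rank is at most $n-1$ everywhere. This is impossible for $n=1$, and for $n=2,3$ Theorem 6.1 shows that $R(T)$ is negligible. For $n\ge4$ use Theorem 3.1. □

In the rest of this section the assumptions of Theorem 6.1 are in force. We give $\mathcal U$ the weak-$*$ topology. It is then compact and metrizable, it has a base of convex open sets, and trajectories depend continuously on controls. We view trajectories as curves in $\mathbf R\times\mathbf R^n$ and set
$$X_\pm=\partial_t+f_0\pm f_1.$$

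A point $(t,x)$ with $x\in R(t)$ is *active* if $t<T$ and $\dim\Pi_w^{t,T}=2$ for some trajectory starting from it, with control $w$. Otherwise it is *passive*.

All trajectories starting from a passive point end, at time $T$, on a single integral curve of $f_1$. Indeed, along a segment of controls the derivative of the end point is a multiple of $f_1$. This settles the case $d=1$. From now on $d=2$, $n\ge3$ and $(0,x_0)$ is active.

### 6.1. Local structure at active and passive points

LEMMA 6.3. – *Near an active point there is a smooth map $H(t,x)$ with values in $\mathbf R^{n-2}$ such that $D_xH$ is surjective, $X_-H=0$, and*
$$D_xH(t,x_v(t))\,\Pi_v^{0,t}=0$$
*whenever $v\in\mathcal U$ and $(t,x_v(t))$ is in the domain of $H$. Within this domain, $H$ is therefore constant along the trajectories issued from $x_0$, and $H(t,x_v(t))$ is constant along segments of controls.*

*Proof.* – Let $(t_1,x_1)$ be the active point. By lower semicontinuity there are $t_2\in\,]t_1,T[$ and a control $w$, with $\|w\|_\infty<1$, such that $\dim\Pi_w^{t_2,T}=2$ for the initial state $\varphi_{-1}^{t_1,t_2}(x_1)$. For suitable $w_1,w_2\in L^\infty$, the map
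$$Z(t,x,\lambda)=\varphi^{t_2,T}_{w+\lambda_1w_1+\lambda_2w_2}\big(\varphi_{-1}^{t,t_2}(x)\big)$$
then has $D_\lambda Z$ of rank two near $(t_1,x_1,0)$. The controls involved are admissible for small $\lambda$.

Choose a linear map $\pi:\mathbf R^n\to\mathbf R^2$ with $\pi D_\lambda Z$ invertible, and set $z_0=Z(t_1,x_1,0)$. Solve $\pi Z=\pi z_0$ for $\lambda=\lambda(t,x)$ and define
$$H(t,x)=Z(t,x,\lambda(t,x))-z_0\in\operatorname{Ker}\pi.$$
Clearly $X_-H=0$. Also $D_xH$ is the invertible map $D_xZ$ followed by the projection onto $\operatorname{Ker}\pi$ along the range of $D_\lambda Z$. So it is surjective.

If $x=x_v(t)$, then (3) and the bound on the rank show that $D_xZ\,\Pi_v^{0,t}$ lies in the range of $D_\lambda Z$. This gives the last identity. Constancy along trajectories follows because $f_1\in\Pi_v^{0,t}$. □

LEMMA 6.4. – *Given a passive point, there are an open set $\mathcal O\subset\mathbf R^2\times\mathbf R^{n-1}$ with coordinates $(p,q,\xi)$, a local diffeomorphism $\mathcal O\to\mathbf R\times\mathbf R^n$, and an inverse branch of it on a neighborhood $\mathcal N$ of the point, such that:*

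(a) *$X_-$ and $X_+$ pull back to positive multiples of $\partial_q$ and of $\partial_p+b(p,q,\xi)\cdot\partial_\xi$ respectively, with $b$ smooth;*

(b) *every trajectory starting in $\mathcal N\cap\{t\le T\}$ lifts, up to time $T$, to a curve which stays in a fixed compact subset of $\mathcal O$ and ends on $\{p+q=0\}$.*

*Proof.* – Let $(\sigma,\bar x)$ be the passive point. Let $\xi\mapsto\iota(\xi)$ parametrize a small hypersurface transversal to $f_1$, with $\iota(0)=\varphi_{-1}^{\sigma,T}(\bar x)$. Pull the system back by the local diffeomorphism
$$(t,p,\xi)\mapsto\big(t,\ \varphi_{-1}^{T,t}(e^{pf_1}\iota(\xi))\big),\qquad t,p\in\mathbf R.$$
Then $X_-=\partial_t$, and $f_1=\partial_p$ on $\{t=T\}$.

Every point in the future of $(\sigma,\bar x)$ is passive. At such a point, $D\varphi_{\pm1}^{t,T}f_1$ is a multiple of $f_1$, and by continuity in $t$ the factor is positive. Hence $f_1$ pulls back there to a bounded positive multiple of $\partial_p$. It follows that the lifts starting from $(\sigma,0,0)$ exist up to time $T$ and fill a compact set $\Sigma\subset\{\xi=0\}$. On $\Sigma$ we have $X_+p=2f_1p>0$.

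Near $\Sigma$, define $q$ as minus the value of $p$ at the point where the integral curve of $X_+$ meets $\{t=T\}$. Then $X_+q=0$, and $p+q=0$ when $t=T$. On $\Sigma$ we have $X_-q=-2f_1q>0$.

So $(p,q,\xi)$ are local coordinates at each point of $\Sigma$. They separate the points of $\Sigma$: two of them with the same $p$ are joined in $\Sigma$ by an integral curve of $X_-$, along which $q$ increases. By compactness they are coordinates on a neighborhood $\mathcal O$ of $\Sigma$, where (a) holds. Statement (b) follows from Gronwall's inequality. □

### 6.2. Proof of Theorem 6.1

Fix $u\in\mathcal U$. By (3) and lower semicontinuity, the times at which $(t,x_u(t))$ is active form an interval $[0,\sigma[$ with $0<\sigma\le T$. We divide the controls into two classes.

**First class: $u$ equals a constant $\kappa\in\{-1,1\}$ almost everywhere on some interval $[\sigma-\eta,\sigma]$.**

Choose a rational $s\in\,]\sigma-\eta,\sigma[$ with $\dim\Pi_u^{0,s}=\dim\Pi_u^{0,\sigma}$. By Lemma 6.3 there are a convex open neighborhood $\mathcal V$ of $u$ and a smooth surface $S$ such that $x_v(s)\in S$ and $\Pi_v^{0,s}$ is tangent to $S$ for all $v\in\mathcal V$. By the Lindelöf property, countably many pairs $(s,S)$ serve all controls of this class.

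Since $(\sigma,x_u(\sigma))$ is passive, $G(u)$ is the value of the smooth map
$$S\times\mathbf R\ni(x,p)\mapsto e^{pf_1}\varphi_\kappa^{s,T}(x) \tag{14}$$
at some point $(x_u(s),p)$. The space $D\varphi_\kappa^{s,\sigma}\Pi_u^{0,s}=\Pi_u^{0,\sigma}$ contains $f_1$. By passivity, $D\varphi_\kappa^{s,T}\Pi_u^{0,s}$ contains $f_1$ too. So (14) has rank at most two at that point. By Lemma 2.2, the end points of the first class form a set of dimension at most two.

**Second class: all other controls.**

We shall find a neighborhood $\mathcal V$ of $u$ such that $G(\mathcal V)$ has finite two dimensional Hausdorff measure. By the Lindelöf property this will end the proof.

*Step 1: localization.* Apply Lemma 6.4 at $(\sigma,x_u(\sigma))$ and work in the coordinates $(p,q,\xi)$. Along a trajectory, $p$ and $q$ are nondecreasing and
$$d\xi=b(p,q,\xi)\,dp. \tag{15}$$

Arbitrarily close to $\sigma$ there are times $t_1<\sigma$ with the following property: on no neighborhood of $t_1$ is $u$ almost everywhere equal to $1$, or almost everywhere equal to $-1$. Fix one for which $o=(t_1,x_u(t_1))$ is interior to $\mathcal N$, and take $H$ from Lemma 6.3 at $o$.

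Since $X_\pm H(o)=0$, the map $(p,q,H)$ is a submersion at $o$. Choose a neighborhood $\mathcal N_1\subset\mathcal N\cap\{t<T\}$ of $o$ in which its level sets have length at most one. Choose $\rho>0$ so that a trajectory starting within distance $\rho$ of $o$ stays in $\mathcal N_1$ as long as $p+q$ has increased by at most $3\rho$.

For any $s<t_1<s'$ close to $t_1$, both $p$ and $q$ are strictly larger at time $s'$ than at time $s$. We can therefore choose such $s,s'$, numbers $p_0,q_0$ and a convex open neighborhood $\mathcal V$ of $u$ with the following property. The trajectory of every $v\in\mathcal V$ stays within distance $\rho/8$ of $o$ during $[s,s']$, and
$$p(s)<p_0<p(s'),\qquad q(s)<q_0<q(s'). \tag{16}$$

Call a *chain* a trajectory which follows some $v\in\mathcal V$ up to time $s$, and then finitely many arcs of $X_-$ and $X_+$, within $t\le T$. For $p\ge p_0$, $q\ge q_0$, $p+q\le0$, let $K(p,q)$ be the set of values of $\xi$ at the ends of the chains which terminate over $(p,q)$. These sets have three properties.

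(A) *Two chains terminating over $(p,q)$ are joined by a smooth family of such chains.* After inserting arcs of length zero, we may assume that both use the same sequence of fields. Interpolate linearly the control $v$ and the proportions in which the increments of $p$ and of $q$ are shared among the arcs.

(B) *For a smooth family of chains terminating over a fixed point $(p,q)$, the map giving the final value of $\xi$ has rank at most one.* Consider a chain of the family, with control $w$ and final time $t$. All derivatives of the end point lie in $\mathbf RX_-\oplus\Pi_w^{0,t}$. This space has dimension at most three and contains both $X_-$ and $X_+$. So the kernel of $(dp,dq)$ in it has dimension at most one.

(C) *If $p+q\le p_0+q_0+\rho$, then $K(p,q)$ lies in a set of length at most one.* After time $s$ these chains stay in $\mathcal N_1$, and by Lemma 6.3 they satisfy $H=H(o)$.

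A *web* over $(p,q)$ is a connected finite union of curves in $K(p,q)$, each traced by a smooth one parameter family of chains. By (A), a web can be enlarged so as to contain any given finite subset of $K(p,q)$.

*Step 2: a lattice of webs.* Let $N$ be a large integer, and set
$$\varepsilon=-(p_0+q_0)/N,\qquad p_i=p_0+i\varepsilon,\qquad q_j=q_0+j\varepsilon.$$
Below, $C$ denotes constants independent of $N$. Let $\beta_{i,q}$ be the solution map of (15) from $p_{i-1}$ to $p_i$, with $q$ held fixed. At all points reached by chains,
$$\|D\beta_{i,q}\|\le1+C\varepsilon,\qquad|\partial_q\beta_{i,q}|+\|D\partial_q\beta_{i,q}\|\le C\varepsilon. \tag{17}$$
Recall that motion along $X_-$ does not change $\xi$. We construct webs $\Gamma_{i,j}$ over $(p_i,q_j)$, for $i,j\ge0$ and $i+j\le N$, such that
$$\Gamma_{i,j-1}\subset\Gamma_{i,j},\qquad\beta_{i,q_j}(\Gamma_{i-1,j})\subset\Gamma_{i,j}. \tag{18}$$

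Begin with the two sides $i=0$ and $j=0$. As long as $(i+j)\varepsilon\le\rho$, choose successively webs which satisfy (18) and are $\varepsilon$-dense in $K(p_i,q_j)$. Further along the sides, take equality in the relevant inclusion of (18). By (C) and (17),
$$|\Gamma_{0,j}|\le1,\qquad|\Gamma_{i,0}|\le C. \tag{19}$$

For $i,j\ge1$, pick a point $a\in\Gamma_{i-1,j-1}$ and set
$$\Gamma_{i,j}=\Gamma_{i,j-1}\ \cup\ \beta_{i,q_j}(\Gamma_{i-1,j})\ \cup\ \{\beta_{i,q}(a)\mid q_{j-1}\le q\le q_j\}.$$
The third set joins the first two. So $\Gamma_{i,j}$ is a web, and it satisfies (18).

*Step 3: the length of the webs.* Put $D_{i,j}=\Gamma_{i,j}\setminus\Gamma_{i,j-1}$. For $i,j\ge1$, write $\Gamma=\Gamma_{i-1,j-1}$. Since $\beta_{i,q_{j-1}}(\Gamma)\subset\Gamma_{i,j-1}$, we have
$$D_{i,j}\subset\beta_{i,q_j}(D_{i-1,j})\ \cup\ \Big(\bigcup_{q_{j-1}\le q\le q_j}\beta_{i,q}(\Gamma)\setminus\beta_{i,q_{j-1}}(\Gamma)\Big).$$
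The map $\beta_{i,q}$ is realized by prolonging a chain from $(p_{i-1},q_{j-1})$ through $(p_{i-1},q)$ and $(p_i,q)$ to $(p_i,q_j)$. By (B), the rank assumption of Lemma 5.1 holds for $\Gamma$, with $q=q_{j-1}+\lambda\varepsilon$. By (17) we may take $\eta=C\varepsilon^2$ in that lemma. Therefore
$$|D_{i,j}|\le(1+C\varepsilon)|D_{i-1,j}|+C\varepsilon^2(2+|\Gamma_{i-1,j-1}|).$$

Set $M_i=\sum_{j=1}^{N-i}|D_{i,j}|$. By (19), $M_0\le1$ and $|\Gamma_{i,j}|\le C+M_i$. Summing the last estimate over $j$ gives
$$1+M_i\le(1+C\varepsilon)(1+M_{i-1}).$$
As $N\varepsilon$ is fixed, we conclude that
$$|\Gamma_{i,j}|\le C\quad\text{for all }i,j. \tag{20}$$

*Step 4: covering.* Consider a control $v\in\mathcal V$ whose trajectory on $[0,T]$ is a chain. Such controls are dense in $\mathcal V$. By (16), this chain enters the quadrant $\{p\ge p_0,\ q\ge q_0\}$ at a point of one of the two sides, within distance $\rho/2$ of the corner.

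Prolong it from that point along the side to the next lattice vertex. This changes $\xi$ by $O(\varepsilon)$, and the resulting value is within $\varepsilon$ of a point of the web at that vertex.

Starting from this point of the web, follow a monotone lattice path which stays within $C\varepsilon$ of the $(p,q)$-projection of the original chain and ends on $i+j=N$. By (18), its lift ends in some $\Gamma_{i,N-i}$. Regarded as graphs over $p$, the two monotone paths differ by $O(\varepsilon)$ in $L^1$. Gronwall's inequality for (15) then shows that their lifts end at distance $O(\varepsilon)$ from each other.

By density, the lifted end points of all controls in $\mathcal V$ lie within $C\varepsilon$ of
$$\bigcup_{i=0}^N\{(p_i,q_{N-i})\}\times\Gamma_{i,N-i}.$$
By (20), this is a union of $O(1/\varepsilon)$ continua of bounded length. Each of them can be covered by $O(1/\varepsilon)$ balls of radius $\varepsilon$. Hence $G(\mathcal V)$ can be covered by $O(\varepsilon^{-2})$ balls of radius $C\varepsilon$, for arbitrarily small $\varepsilon$. Its two dimensional Hausdorff measure is therefore finite. □
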